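# Dirichlet processes, marginal samples and entropic optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract**

A joint distribution with $k\ge2$ components has a Dirichlet process prior with parameter $\beta\alpha$, where $\alpha$ has a positive density. Separate samples are drawn from $k$ absolutely continuous marginals. Under a moment condition, and with asymptotically equal sample sizes, we prove that the posterior collapses to one point of the Fréchet class: the entropic optimal transport plan determined by $\alpha$. When the density of $\alpha$ and its marginal densities are bounded away from zero and infinity on the range of the data, we obtain an approximate updating formula and a Bernstein-von Mises theorem. In that case, with $n$ observations per marginal, the prior biases some marginal estimates by the exact order $n^{-1/k}$, unless $\alpha$ has the true marginals.

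**Keywords:** Bayesian robustness · Dirichlet process · Entropic optimal transport · Fréchet class · Random matchings.

**Mathematics Subject Classification:** Primary 62F15 · Secondary 62F35, 62G20.

## 1. Introduction

Ruggeri (2010) studied the robustness of inference from a Dirichlet process whose parameter $\eta=\beta\alpha$ is uncertain. In his leading example only the marginals of $\alpha$ can be elicited, so that $\alpha$ ranges over a Fréchet class, and he asked whether data bring the resulting opinions together. His observations come from the joint distribution, and the posterior is given by the formula of Ferguson (1973). For such data, Gaussian approximations and merging rates are available (Ray and van der Vaart, 2021; Catalano and Lavenant, 2023).

Uncertainty about dependence matters most when each of the $k$ variables is measured on a separate sample, as in data fusion and in randomised experiments. In this paper we determine the posterior for such data. We assume that $\alpha$ has a positive density $f$ and that the true marginals $F_1,\dots,F_k$ are absolutely continuous. Parametric theory (Moon and Schorfheide, 2012) suggests that the posterior should learn the marginals at the usual rate and remain spread over their couplings. The Dirichlet process behaves differently.

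- Under a moment condition on $\log f$ and its marginal versions, and with asymptotically equal sample sizes, the posterior concentrates at a single coupling of the $F_j$. It is the entropic optimal transport plan for the cost $-\log f$. For other positive limiting ratios of the sizes we also find the limit, whose marginals can be wrong (Theorem 5.3).
- If $f$ and its marginal densities are bounded above and below on the range of the data, the posterior of each bounded linear functional is asymptotically normal. Its centre is obtained by proportional fitting of $\eta$ to the observations, which extends Ferguson's formula (Theorem 4.4).
- Under the same bounds, and with $n$ observations in each sample, the prior has weight of order $(\beta/n)^{1/k}$ in the marginal estimates, in place of $\beta/n$. For $k\ge3$, some marginal credible intervals have coverage tending to zero, unless $\alpha$ has exactly the true marginals (Theorem 6.1 and Corollary 6.2).
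- Take a Fréchet class whose marginals are equivalent to the true ones, and two distinct base measures in it with copula densities bounded above and below. With asymptotically equal sample sizes, Ruggeri's distances between the two posteriors tend to their largest possible values (Theorem 7.1).

Inconsistency of Dirichlet priors is known in location problems (Diaconis and Freedman, 1986) and, through an example of Pruitt, under bivariate censoring (see Ghosh et al., 2006). Koo et al. (2026) propose entropic transport as a method of statistical matching. Here it is a consequence of Bayes' theorem.

The proofs represent the posterior by a weighted random matching of the $k$ samples. For $k=2$, the link between such matchings and entropic transport is known (Mukherjee, 2016; Pal and Wong, 2020; Harchaoui et al., 2020; Duan et al., 2026), and McCullagh (2014) gave a fine approximation of their partition function. For general $k$ and weights bounded above and below, Barvinok and Samorodnitsky (2011) found the partition function within a polynomial factor. For $k\ge3$, the sharper approximations of Barvinok (2017) need weights sufficiently close to a constant. Theorem 3.2 supplies the estimate required for Gaussian limits, for every $k$ and any fixed bounds. It also reduces the polynomial factor to a constant in the $k$-partite case.

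Definitions are collected in Section 2. We then consider random matchings (Section 3), Bayes estimators and posterior distributions (Section 4), the limit of the posterior (Section 5) and the marginals (Section 6). Distances between posteriors are treated in Section 7, and Section 8 contains a short discussion.

## 2. Definitions

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_k$, $k\ge2$, be a product of Polish spaces. We write $R(h)=\int h\,dR$, and $R_j$ for the $j$th marginal of $R$. The Kullback-Leibler divergence is denoted by $\mathrm{KL}$ and the total variation norm by $\|\cdot\|_1$.

**Definition 2.1** The Fréchet class $\Gamma(F_1,\dots,F_k)$ consists of the probability measures $R$ such that $R_j=F_j$ for all $j$.

Let $P$ be a Dirichlet process on $\mathcal X$ with parameter $\eta=\beta\alpha$, $\beta>0$. The probability measure $\alpha$ has a strictly positive density $f$ with respect to (w.r.t.) a product of $\sigma$-finite nonatomic measures $\mu_j$. For nonempty $S\subset\{1,\dots,k\}$, the density $f_S$ is obtained by integrating out the coordinates not in $S$.

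Given $P$, the observations $X_{ji}$, $1\le i\le n_j$, are independent and $X_{ji}\sim P_j$. We put
$$n=\max_j n_j,\qquad \beta^*=\beta+\sum_jn_j .$$
"Almost surely" (a.s.) refers to independent observations with fixed laws $F_j\ll\mu_j$. The null set may depend on the function or set considered. Sample $j$ takes values in a measurable set $E_j$ with $F_j(E_j)=1$.

**Definition 2.2** Condition (M) holds if there are $F_j$-integrable functions $g_j\colon E_j\to[0,\infty)$ such that, for all nonempty $S$,
$$|\log f_S(z_S)|\le\sum_{j\in S}g_j(z_j)\quad\text{on }\prod_{j\in S}E_j .$$
Condition (B) holds if the $g_j$ can be taken constant.

A nondegenerate normal $\alpha$ satisfies (M) when the $F_j$ have finite second moments, and (B) when they have compact supports.

**Definition 2.3** A *cell* is a point $c\in\prod_j(E_j\cup\{*\})$, where $*$ marks a missing coordinate. Let $S(c)=\{j\colon c_j\neq *\}$ and $s(c)=|S(c)|$. The *weight* of $c$ is
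$$a(c)=(s(c)-1)!\,f_{S(c)}(c_{S(c)}),$$
and $\alpha_c$ is the conditional law of $\alpha$, computed from $f$, given $z_{S(c)}=c_{S(c)}$. For the empty cell $o=(*,\dots,*)$ we set $a(o)=1$ and $\alpha_o=\alpha$.

Let $(V_j,m_j)$ be probability spaces with product $(V,m)$. For a function $p$ on $V$, let $[p]_j(x)=\int p(x,\cdot)\,dm_{-j}$ be its integral over all coordinates except the $j$th. We use the following result; see Carlier and Laborde (2020).

**Theorem 2.4** Let $a\colon V\to[B^{-1},B]$ be measurable. There is a unique function $q(z)=a(z)\prod_ju_j(z_j)$, with the $\log u_j$ bounded, such that $[q]_j=1$ for all $j$.

We call $q$, and also the measure $Q=q\,m$, the *scaling* of $a$. We define $u_j$ on null sets by the equation $[q]_j=1$, which then holds everywhere. That equation gives $\sup u_j/\inf u_j\le B^2$, and hence $B^{-2k-2}\le q\le B^{2k+2}$. For $R\in\Gamma(m_1,\dots,m_k)$, put
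$$J(R)=\mathrm{KL}(R|m)-R(\log a).$$
The integral of $\sum_j\log u_j$ is the same for all such $R$, so
$$J(R)-J(Q)=\mathrm{KL}(R|Q).\tag{1}$$

## 3. Distance Between Random Matchings and Scalings

In this section $a$ is any function with values in $[B^{-1},B]$. The constants $C$, and those implicit in $O(\cdot)$, depend only on $k$ and $B$.

### 3.1 Stability of scalings

Let $\|\cdot\|$ be the norm of $L^2(m)$, and let $\mathcal H$ be the closed subspace of *additive* functions $\sum_j\varphi_j(z_j)$. The next lemma is a variant of the stability estimates of Carlier and Laborde (2020).

**Lemma 3.1** Let $p$ and $p'$ take values in $[B^{-1},B]$, and let $\ell=\log(p'/p)$.

(i) $\|p'-p\|\le C\{\mathrm{dist}(\ell,\mathcal H)+\sum_j\|[p'-p]_j\|\}$.

(ii) If $\ell$ is everywhere within $\varepsilon$ of an additive function, and $|[p'-p]_j|\le\varepsilon$ everywhere for all $j$, then $|p'-p|\le C\varepsilon$ everywhere.

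(iii) Let $Q=qm$ be the scaling of $a$, and let $|h|\le1$. Then $h=\sum_j\varphi_j+h^\circ$, where $|\varphi_j|\le C$ and $[h^\circ q]_j=0$ everywhere.

**Proof** Write each additive $\varphi$ as a sum of functions $\varphi_j$ with equal means. Then $\|\varphi_j\|\le\|\varphi\|$ and $\sup|\varphi_j|\le2\sup|\varphi|$.

(i) Let $\varphi$ be the projection of $\ell$ on $\mathcal H$, so that $\|\varphi_j\|\le\|\ell\|\le B\|p'-p\|$. Apply the Cauchy-Schwarz inequality to the right side of
$$B^{-1}\|p'-p\|^2\le\int(p'-p)\ell\,dm=\int(p'-p)(\ell-\varphi)\,dm+\sum_j\int[p'-p]_j\,\varphi_j\,dm_j .$$

(ii) We may assume $\varepsilon\le1$. Write $\ell=\ell_0+\sum_j\varphi_j$ with $|\ell_0|\le\varepsilon$. Then $|\varphi_j|\le C$, and (i) gives $\|\varphi_j\|\le C\varepsilon$. For every $x$,
$$e^{-\varphi_j(x)}[p']_j(x)=\Big[p\exp\Big(\ell_0+\sum_{l\ne j}\varphi_l\Big)\Big]_j(x)=[p]_j(x)+O(\varepsilon).$$
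Hence $|\varphi_j(x)|\le C\varepsilon$.

(iii) The projection $\varphi$ of $h$ on $\mathcal H$ in $L^2(Q)$ satisfies $\|\varphi_j\|\le C$. Orthogonality means that $\varphi_j=[(h-\sum_{l\neq j}\varphi_l)q]_j$ a.e. The right side is bounded by $C$, and we take it as the definition of $\varphi_j$ everywhere. ■

We write
$$\rho_Q(h)=Q\big((h^\circ)^2\big)=\min_{\varphi\in\mathcal H}Q\big((h-\varphi)^2\big).$$
By (iii), the minimum can be restricted to $|\varphi_j|\le C$. Thus, if $Q$ and $Q'$ are scalings of $a$ w.r.t. two product measures and $|h|,|h'|\le1$, then
$$|\rho_Q(h)-\rho_{Q'}(h')|\le C\{\|Q-Q'\|_1+\sup|h-h'|\}.\tag{2}$$

### 3.2 Random matchings

Now let each $V_j$ have $K$ elements, and let $m_j$ be uniform. Two points of $V$ are *disjoint* if they differ in every coordinate. A *matching* is a set of $K$ pairwise disjoint points. Let $M$ be a random matching with probabilities $Z_V^{-1}\prod_{z\in M}a(z)$, where $Z_V$ is the normalising constant. Put $M(h)=\sum_{z\in M}h(z)$.

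**Theorem 3.2** Let $p(z)=K^{k-1}\Pr(z\in M)$, and let $q$ be the scaling of $a$. Then
$$\|p-q\|\le C/K.$$

The proof uses the idea that revealing a few random variables weakens the correlations among the others (Montanari, 2008; Raghavendra and Tan, 2012). We bound the remaining correlations by a small multiple of the error being estimated, which gives a contracting recursion.

**Proof** Consider $W=\prod_jW_j$, where the sets $W_j\subset V_j$ have a common size $N$. Define $Z_W$, $p_W$ and $\|\cdot\|_W$ as for $V$. Let $W-z$ be obtained by deleting the coordinates of $z$. Then
$$p_W(z)=N^{k-1}a(z)Z_{W-z}/Z_W .$$
Changing one coordinate of $z$ changes $Z_{W-z}$ by a factor of at most $B^2$, because it changes one point of each matching. Since $[p_W]_j=1$, it follows that $C^{-1}\le p_W\le C$.

Let $\ell_W=\log(p_W/a)$, and let $D(W)$ be its distance from the additive functions in $\|\cdot\|_W$. Let $D_N\le C$ be the supremum of $D(W)$ over all weights with values in $[B^{-1},B]$ on sets of size $N$.

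Fix an integer $T\ge2$, to be chosen later, and suppose $K\ge\max(T^2,8k^2)$. Until $T$ is chosen, constants do not depend on it. We consider sizes $N\ge K-T$, so that $N\ge K/2\ge4k^2$. The restriction of $q$ to $W$ has marginals $1+O(T/K)$. Lemma 3.1(i) gives
$$\|p_W-q\|_W\le C\{D(W)+T/K\}.\tag{3}$$

*Step 1.* We show that $D(W)^2\le CI(W)$, where
$$I(W)=N^{-2k}\sum_{y,z\in W\text{ disjoint}}\{p_{W-y}(z)-p_W(z)\}^2 .$$
Let $y,z$ be independent and uniform on $W$. Obtain $y',z'$ by exchanging their $j$th coordinates, and put
$$\partial_j=\ell_W(y)+\ell_W(z)-\ell_W(y')-\ell_W(z').$$
For disjoint $y,z$, the sum $\ell_W(y)+\ell_{W-y}(z)$ equals $\log Z_{W-y-z}$ plus a constant. It is therefore unchanged by the exchange, and
$$\partial_j=\{\ell_W(z)-\ell_{W-y}(z)\}-\{\ell_W(z')-\ell_{W-y'}(z')\}.$$
Thus disjoint pairs contribute at most $CI(W)$ to $\mathbb E\,\partial_j^2$.

Subtracting the additive projection from $\ell_W$ does not alter $\partial_j$. Given any one of $y,z,y',z'$, the pair fails to be disjoint with probability at most $k/N$. Hence the other pairs contribute at most $16kD(W)^2/N$.

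Let $\ell_W=\sum_S\ell^S$ be the Hoeffding decomposition. Only the part $\sum_{S\ni j,\,|S|\ge2}\ell^S$ contributes to $\partial_j$, and its values at the four points are orthogonal. Therefore
$$8D(W)^2\le4\sum_{|S|\ge2}|S|\,\|\ell^S\|_W^2=\sum_j\mathbb E\,\partial_j^2\le CI(W)+4D(W)^2,$$
which proves the claim.

*Step 2.* List the points of $M$ in uniformly random order as $Y_1,\dots,Y_K$. Let $W_t=V-Y_1-\dots-Y_t$, and let $\mathbb E_t$ denote expectation given $Y_1,\dots,Y_t$. Conditionally, the remaining points form the random matching of $W_t$, and $Y_{t+1}$ has density $p_{W_t}$.

For $z\in V$, put $\xi_t(z)=p_{W_t}(z)$ as long as $z\in W_t$, and keep the last value afterwards. Let $t<T$, $N=K-t$ and $z\in W_t$. The conditional probability that $z\notin W_{t+1}$ is at most $k/N$. Computing the probability of $\{z\in M,\ Y_{t+1}\neq z\}$ in two ways gives
$$\mathbb E_t\{p_{W_{t+1}}(z);\,z\in W_{t+1}\}=(1-1/N)^k\,p_{W_t}(z).$$
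Consequently, for every $z\in V$,
$$|\mathbb E_t\,\xi_{t+1}(z)-\xi_t(z)|\le C/K.\tag{4}$$

Put $d=\max_{K-T\le N\le K}D_N+T/K$. Classify the points $z$ by the time at which they leave. Using (3) and $T/K\le1/T$, we obtain for $t\le T$
$$\begin{aligned}
\mathbb E\|\xi_t-q\|^2&\le\mathbb E\|p_{W_t}-q\|^2_{W_t}+\frac{2k}K\sum_{i<t}\mathbb E\|p_{W_i}-q\|_{W_i}^2\\
&\le C\{\mathbb E\,D(W_t)^2+T^2/K^2+d^2/T\}.
\end{aligned}\tag{5}$$
In particular, $\mathbb E\|\xi_T-\xi_0\|^2\le Cd^2$. By (4) and the orthogonality of martingale increments,
$$\sum_{t<T}\mathbb E\|\xi_{t+1}-\xi_t\|^2\le4\,\mathbb E\|\xi_T-\xi_0\|^2+CT^2/K^2\le Cd^2 .$$
Since $p_{W_t}\ge C^{-1}$, we also have $\mathbb E_t\|\xi_{t+1}-\xi_t\|^2\ge I(W_t)/C$. By Step 1, some $t<T$ satisfies $\mathbb E\,D(W_t)^2\le Cd^2/T$.

*Step 3.* For this $t$, (4) and (5) give
$$D(V)\le C\|p-q\|\le C\{\|\mathbb E\,\xi_t-q\|+T/K\}\le C_0\{d/\sqrt T+T/K\}.$$
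Choose $T\ge16C_0^2$ and take the supremum over the weights. Since $K-T\ge K/2$,
$$KD_K\le\tfrac12\max_{N\le K}ND_N+C .$$
After enlarging $C$, this holds for small $K$ too. Hence $KD_K\le2C$ for every $K$, and Lemma 3.1(i) completes the proof. ■

**Corollary 3.3** Let $|h|\le1$, $|\theta|\le1$ and $\Phi(\theta)=\log\mathbb E\exp[\theta\{M(h)-KQ(h)\}]$. Then

(i) $\mathbb E\,M(h)=KQ(h)+O(1)$;

(ii) $\Phi(\theta)=K\theta^2\rho_Q(h)/2+O(|\theta|+K|\theta|^3)$;

(iii) $\Phi(\theta)\le K\theta^2/2+C$;

(iv) $\log Z_V=(k-1)\log K!-KJ(Q)+O(1)$.

**Proof** Part (i) follows from $\mathbb E\,M(h)=K\int hp\,dm$. Let $Q_\theta=q_\theta m$ be the scaling of $ae^{\theta h}$. Applying (i) to these weights gives
$$\Phi'(\theta)=K\{Q_\theta(h)-Q(h)\}+O(1).$$
The function $\ell=\log(q_\theta/q)$ is $\theta h$ plus an additive function, and $|\ell|\le C|\theta|$ by Lemma 3.1(ii). As $Q_\theta$ and $Q$ have the same marginals,
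$$Q_\theta(h)-Q(h)=Q\{h^\circ(e^\ell-1)\}=\theta\rho_Q(h)+O(\theta^2).$$
Integration gives (ii). By Pinsker's inequality,
$$\theta\{Q_\theta(h)-Q(h)\}=\mathrm{KL}(Q_\theta|Q)+\mathrm{KL}(Q|Q_\theta)\ge\{Q_\theta(h)-Q(h)\}^2.$$
Thus $|Q_\theta(h)-Q(h)|\le|\theta|$, and (iii) follows.

For (iv), consider the weights $a^t$, $0\le t\le1$, with scalings $Q^{(t)}$. By (i), the derivative of $\log Z_V$ in $t$ is $KQ^{(t)}(\log a)+O(1)$. By (1), $Q^{(t)}(\log a)$ is a subgradient of the convex function
$$t\mapsto\max_{R\in\Gamma(m_1,\dots,m_k)}\{tR(\log a)-\mathrm{KL}(R|m)\}.$$
Integrate from $t=0$, where $Z_V=(K!)^{k-1}$. ■

## 4. Bayes Estimators and Posterior Distributions

We return to the weights of Definition 2.3. Fix data $x_{ji}\in E_j$ with no ties within a sample and with all weights finite. From now on, constants may also depend on $\beta$.

For an integer $K\ge n$, let $V_j^K$ consist of sample $j$ and $K-n_j$ labelled copies of $*$. Let $Z_K$ be the normalising constant for matchings of $V^K=\prod_jV_j^K$.

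**Lemma 4.1** Draw $K\ge n$ with probabilities
$$\pi_K\propto\frac{\beta^KZ_K}{\prod_j(K-n_j)!},$$
and then the random matching $M$ of $V^K$. For $c\in M$, draw independently $\zeta_c\sim\alpha_c$ and $\gamma_c\sim\mathrm{Gamma}(s(c),1)$, with $\gamma_c=0$ for empty cells. Let $G_0$ be an independent gamma process with shape $\eta$, and put
$$G=G_0+\sum_{c\in M}\gamma_c\delta_{\zeta_c}.$$
Then the law of $G/G(\mathcal X)$ is a version of the posterior of $P$. The number of empty cells in $M$ is Poisson with mean $\beta$.

**Proof** Regard $X_{ji}$ as the $j$th coordinate of a latent draw from $P$. The ties among the latent draws form a given partition, with $b$ blocks of sizes $s_1,\dots,s_b$, with probability proportional to $\beta^b\prod_i(s_i-1)!$. The distinct values are independent with law $\alpha$ (Antoniak, 1974).

Up to a null event, there are no ties within samples exactly when each block contains at most one index from each sample. Such a block is a nonempty cell $c$, and its observed coordinates have density $f_{S(c)}$. The posterior probability of a partition is therefore proportional to $\beta^b\prod_ca(c)$. Given the partition, the latent values are independent with laws $\alpha_c$. Given these, $P$ is a Dirichlet process with parameter $\eta+\sum_cs(c)\delta_{\zeta_c}$ (Ferguson, 1973), as is $G/G(\mathcal X)$.

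A partition with $b$ blocks arises from exactly $\prod_j(K-n_j)!/(K-b)!$ matchings of $V^K$, for each $K\ge b$. Indeed, the labelled copies of $*$ can be assigned in any order, and the $K-b$ empty cells are unordered. The total weight of these matchings is
$$\beta^b\prod_ca(c)\times\frac{\beta^{K-b}}{(K-b)!},$$
which proves both assertions. ■

We always use this version. Since $f>0$ and $F_j\ll\mu_j$, any other version agrees with it a.s.

Let $\mathcal C=\prod_j\{x_{j1},\dots,x_{jn_j},*\}$. Given positive numbers $v_j(x_{ji})$, define a measure on $\mathcal C$ by
$$\lambda(c)=\beta\,a(c)\prod_{j\in S(c)}v_j(c_j).$$
There is exactly one choice of these numbers such that
$$\lambda\{c\colon c_j=x_{ji}\}=1\quad\text{for all }j,i.\tag{6}$$
In fact, (6) gives the stationary points of $\lambda(\mathcal C)-\sum_{j,i}\log v_j(x_{ji})$. The cells with $s(c)=1$ make this convex function of $\log v$ strictly convex and coercive.

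**Definition 4.2** With $\lambda$ satisfying (6), the *fitted parameter* is
$$\eta^*=\eta+\sum_{c\in\mathcal C}\lambda(c)\,s(c)\,\alpha_c .$$
Its total mass is $\beta^*$, and we put $\alpha^*=\eta^*/\beta^*$.

For $k=1$ this would be Ferguson's $\eta+\sum_i\delta_{x_i}$.

Put $\kappa=\lambda(\mathcal C)$ and $r=\kappa-n$. Since $\lambda(o)=\beta$, we have $r\ge\beta$. For real $K\ge n$, let $m_j^K$ give mass $1/K$ to each $x_{ji}$ and mass $1-n_j/K$ to $*$. Let $Q_K=q_Km^K$ be the corresponding scaling of $a$ on $\mathcal C$. By uniqueness, $\lambda=\kappa Q_\kappa$. For integer $K$, the function $q_K$ is also the scaling on $V^K$.

**Lemma 4.3** Suppose $B^{-1}\le a\le B$ on $\mathcal C$. Then $r\le Cn^{1-1/k}$ and, for real $K\ge n$,
$$\max_{\mathcal C}|q_K-q_\kappa|+\|Q_K-Q_\kappa\|_1\le C|K-\kappa|/n.\tag{7}$$
Moreover, the random $K$ of Lemma 4.1 satisfies $\mathbb E(K-\kappa)^2\le Cr$.

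**Proof** We have $\|m_j^K-m_j^\kappa\|_1\le2|K-\kappa|/n$, so (7) follows from Lemma 3.1(ii). Put
$$e(K)=KQ_K\{o\}=q_K(o)K^{1-k}\prod_j(K-n_j).$$
Since $e(\kappa)=\beta$, we get $r^k\le C(n+r)^{k-1}$, and hence $r\le Cn^{1-1/k}$.

For the last assertion we may take $n$ large, because $r\ge\beta$ and $K$ is at most $kn$ plus a Poisson variable. Let $\omega_K=\pi_{K-1}/\pi_K$, with $\omega_n=0$. For $K>n$, let $p_K(o)$ be the common value, at the empty cells of $V^K$, of the density in Theorem 3.2. As $a(o)=1$,
$$\beta\omega_K=\frac{Z_{K-1}}{Z_K}\prod_j(K-n_j)=p_K(o)K^{1-k}\prod_j(K-n_j).\tag{8}$$
The empty cells form a fraction $e(K)/\{Kq_K(o)\}$ of $V^K$. Theorem 3.2 therefore gives
$$|\beta\omega_K-e(K)|\le C\sqrt{e(K)/K},\tag{9}$$
which also holds for $K=n$.

Put $U=(K-\kappa)/r\ge-1$ and $U'=e(K)/\beta-1$. If $n_{j_0}=n$, then
$$1+U'=(1+U)\,\frac{q_K(o)}{q_\kappa(o)}\prod_{j\ne j_0}\frac{1-n_j/K}{1-n_j/\kappa}.$$
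The last product is at least one for $U\ge0$ and at most one for $U\le0$. By (7), the logarithm of the middle factor is bounded in absolute value by $C_1\min(1,|U|r/n)$.

For $U\ge2e^{C_1}$ this gives $U'\ge e^{-C_1}U/2$. Since $r/n\to0$, for large $n$ it gives $U'\ge U/2$ when $0\le U\le2e^{C_1}$, and $U'\le U/2$ when $U\le0$. In all cases $UU'\ge U^2/C$.

By (9), $|\omega_K-1-U'|\le Cn^{-1/2}(1+|U'|)$. Thus, for large $n$,
$$(\omega_K-1)U\ge\tfrac12UU'-Cn^{-1/2}|U|\ge U^2/C-C/n.$$
A shift of the summation index shows that $\mathbb E\{(\omega_K-1)U\}=1/r$. Hence $\mathbb E\,U^2\le C/r$. ■

For $|\psi|\le1$, let $h_\psi(c)$ and $w_\psi(c)$ be the mean and the variance of $\gamma_c\{\psi(\zeta_c)-\alpha^*(\psi)\}$. Define
$$\sigma_n^2(\psi)=\frac{\kappa}{\beta^*}\{Q_\kappa(w_\psi)+\rho_{Q_\kappa}(h_\psi)\}.$$

**Theorem 4.4** Assume (B). The following statements hold uniformly over all sample sizes with maximum $n$ and all data $x_{ji}\in E_j$ without ties within a sample.

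(i) The Bayes estimator of $P$ satisfies
$$\|\mathbb E(P\mid\text{data})-\alpha^*\|_1\le Cn^{-1/2-1/(2k)}.$$

(ii) The Prohorov distance between the posterior law of $\sqrt{\beta^*}\{P(\psi)-\alpha^*(\psi)\}$ and $N(0,\sigma_n^2(\psi))$ tends to zero as $n\to\infty$, uniformly over measurable $\psi$ with $|\psi|\le1$.

**Proof** By (7) and $\kappa\le Cn$,
$$|KQ_K(h)-\lambda(h)|\le C|K-\kappa|\sup|h|.\tag{10}$$

(i) Let $|\psi|\le1$ and $h(c)=s(c)\alpha_c(\psi)$. Then
$$\beta^*\,\mathbb E\{P(\psi)\mid\text{data}\}=\eta(\psi)+\mathbb E\,M(h),\qquad\eta^*(\psi)=\eta(\psi)+\lambda(h).$$
By Corollary 3.3(i), (10) and Lemma 4.3, these differ by at most $C(1+\sqrt r)$. Divide by $\beta^*\ge n$.

(ii) Put $\psi_0=\psi-\alpha^*(\psi)$ and $Y=\sum_{c\in M}\gamma_c\psi_0(\zeta_c)$. Then
$$P(\psi_0)=\{Y+G_0(\psi_0)\}/G(\mathcal X).$$
Here $G(\mathcal X)\sim\mathrm{Gamma}(\beta^*,1)$ and $\mathbb E|G_0(\psi_0)|\le2\beta$, so it suffices to treat $Y/\sqrt{\beta^*}$.

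By Lemma 4.3, $|K-\kappa|\le n^{1/2-1/(4k)}$ with probability $1-O(n^{-1/(2k)})$. Condition on such a $K$. Fix a real $t$ and let $\theta=t/\sqrt{\beta^*}$. For large $n$,
$$\mathbb E(e^{\theta Y}\mid M)=e^{\theta M(h_\theta)},\qquad h_\theta=h_\psi+\theta w_\psi/2+O(\theta^2).$$
Apply Corollary 3.3(ii) to a fixed multiple of $h_\theta$, and use (2) and (7). This gives
$$\log\mathbb E(e^{\theta Y}\mid K)=\theta KQ_K(h_\psi)+t^2\sigma_n^2(\psi)/2+o(1),$$
uniformly in $K$, $\psi$ and the data. Since $\eta^*(\psi_0)=0$, we have $\lambda(h_\psi)=-\eta(\psi_0)=O(1)$. By (10), the first term is therefore $o(1)$.

The variances $\sigma_n^2(\psi)$ are bounded. Any sequence of data, functions and such values of $K$ thus has a subsequence along which they converge. Along it, the moment generating functions converge to that of the corresponding normal law. This proves the uniform statement. ■

## 5. Limit of the Posterior Distribution

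Suppose that $n\to\infty$ and $n_j/n\to t_j>0$. Let $m_j=t_jF_j+(1-t_j)\delta_*$ on $E_j\cup\{*\}$, and let $m$ be their product.

Under (M), add $\log k$ to each $g_j$ and set $g_j(*)=0$. Then $|\log a(c)|\le\sum_jg_j(c_j)$. On $\Gamma(m_1,\dots,m_k)$, the functional $J$ differs by a constant from the divergence w.r.t. the probability measure proportional to $ae^{-\sum_jg_j}m$. The class is convex and closed in variation, and $J(m)<\infty$. Hence $J$ has a unique minimiser $Q_\infty$ in it (Csiszár, 1975, Theorem 2.1).

**Definition 5.1** We put
$$P_\infty=\frac1{\sum_jt_j}\int s(c)\,\alpha_c\,Q_\infty(dc).$$

When all $t_j=1$, this is the entropic optimal transport plan
$$P_\infty=\mathop{\rm argmin}_{R\in\Gamma(F_1,\dots,F_k)}\Big\{-\int\log f\,dR+\mathrm{KL}(R\,|\,F_1\otimes\dots\otimes F_k)\Big\}.\tag{11}$$

**Lemma 5.2** Suppose $B^{-1}\le a\le B$ on all cells, so that $Q_\infty=q_\infty m$ is the scaling of $a$. For each bounded measurable $h$, a.s.,
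$$\max_{\mathcal C}|q_\kappa-q_\infty|\to0,\qquad Q_\kappa(h)\to Q_\infty(h),\qquad\rho_{Q_\kappa}(h)\to\rho_{Q_\infty}(h).$$
Moreover, a.s. and uniformly over $x\in\{X_{j1},\dots,X_{jn_j},*\}$,
$$\int(hq_\kappa)(x,\cdot)\,dm^\kappa_{-j}-\int(hq_\infty)(x,\cdot)\,dm_{-j}\to0.\tag{12}$$

**Proof** Let $g$ be bounded and measurable. For fixed $x$, the integral $\int g(x,\cdot)\,dm^n_{-j}$ is independent of sample $j$. It changes by $O(1/n)$ when one observation changes, and its mean is $\int g(x,\cdot)\,dm_{-j}+o(1)$, uniformly in $x$. The bounded differences inequality, a union bound and the Borel-Cantelli lemma give a.s. convergence, uniformly over the stated $x$. Likewise $m^n(g)\to m(g)$. Since $\kappa/n\to1$, we may replace $m^n$ by $m^\kappa$.

Taking $g=q_\infty$ and applying Lemma 3.1(ii) on $\mathcal C$ proves the first assertion. Taking $g=hq_\infty$ then proves the second assertion and (12).

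Let $h^\circ$ be given by Lemma 3.1(iii) for $Q_\infty$, and let $\varphi$ be its additive projection in $L^2(Q_\kappa)$. The $\varphi_j$ are uniformly bounded, so (12), applied to $h^\circ$, gives $Q_\kappa(h^\circ\varphi)\to0$. Hence
$$\rho_{Q_\kappa}(h)=Q_\kappa\big((h^\circ)^2\big)-Q_\kappa(h^\circ\varphi)\to\rho_{Q_\infty}(h).\qquad■$$

**Theorem 5.3** Assume (M) and $n_j/n\to t_j>0$ for all $j$. For each bounded measurable $\psi$, a.s., $P(\psi)\to P_\infty(\psi)$ in posterior probability. Consequently, a.s., the posterior converges weakly to the point mass at $P_\infty$.

**Proof** Let $|\psi|\le1$ and $h(c)=s(c)\alpha_c(\psi)/k$. Given $M$, the variable $G(\psi)$ has mean $\eta(\psi)+kM(h)$ and variance $O(n)$. Also $G(\mathcal X)/n\to\sum_jt_j$ in probability. It is therefore enough to show that $M(h)/n\to Q_\infty(h)$ in posterior probability.

For an integer $L$, let $a_L$ be $a$ truncated to $[e^{-kL},e^{kL}]$. We mark objects built from $a_L$ by a superscript $L$. Lemmas 4.3 and 5.2 apply to them, since their proofs use only the bounds on the weights and $a(o)=1$. Put
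$$\varepsilon=1/L+\sum_jF_j\{(g_j-L)_+\}.$$
This tends to zero as $L\to\infty$, and we take $L$ so large that $\varepsilon\le1/4$.

We have $|\log(a/a_L)|\le\sum_j(g_j-L)_+$, and every observation occurs exactly once in a matching. By the strong law of large numbers, a.s. for large $n$, $|M(\log(a/a_L))|\le n\varepsilon$ for all $K$ and $M$. The two laws of $(K,M)$ thus satisfy
$$\Pr\le e^{2n\varepsilon}\,{\Pr}^L.\tag{13}$$

Fix $0<\delta\le1$. By (8), $\omega^L_K\ge n/C_{L,\delta}$ for $K\ge(1+\delta/2)n$. Hence ${\Pr}^L\{K>(1+\delta)n\}$ decays faster than any exponential in $n$. For $K\le2n$, Corollary 3.3(iii) with $\theta=\pm2\sqrt\varepsilon$ gives
$${\Pr}^L\{|M(h)-KQ_K^L(h)|>4n\sqrt\varepsilon\mid K\}\le C_Le^{-4n\varepsilon}.$$
Combine these bounds with (13), (10) and Lemma 5.2. With posterior probability tending to one,
$$|M(h)/n-Q^L_\infty(h)|\le4\sqrt\varepsilon+C_L\delta+o(1).$$

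Finally, $|J-J^L|\le\varepsilon$ on $\Gamma(m_1,\dots,m_k)$. By (1) and the minimality of $Q_\infty$, we get $\mathrm{KL}(Q_\infty|Q^L_\infty)\le2\varepsilon$. Hence $|Q_\infty(h)-Q_\infty^L(h)|\le2\sqrt\varepsilon$. Let $\delta\to0$ and then $L\to\infty$.

The last assertion follows by using a countable convergence-determining family of functions $\psi$. ■

**Example 5.4** Let $\alpha$ be bivariate normal with unit variances and correlation $\varrho$, and let $n_1=n_2$. If $F_1$ and $F_2$ have finite variances, then $P_\infty$ minimises
$$\mathrm{KL}(R|F_1\otimes F_2)-\frac{\varrho}{1-\varrho^2}\int xy\,dR$$
over their Fréchet class. If they are normal with standard deviations $s_1$ and $s_2$, then $P_\infty$ is normal, and its correlation solves
$$\frac{\varrho_\infty}{1-\varrho_\infty^2}=s_1s_2\,\frac{\varrho}{1-\varrho^2}.$$
The posterior concentrates at this joint law, although no pair is ever observed.

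**Example 5.5** Let $\alpha$ be the product of its marginals, with $\mu_j=\alpha_j$ and $f=1$. For $k=2$, $t_1=1$ and $t_2=t$, we have $a=1$ and $Q_\infty=m$. The second marginal of $P_\infty$ is
$$\frac{2tF_2+(1-t)\alpha_2}{1+t}.$$
If the first sample is three times as large as the second, the prior guess $\alpha_2$ keeps weight one half in the limit.

## 6. Distance Between Estimated and True Marginals

In this section (B) holds and $n_1=\dots=n_k=n$. By Theorem 2.4 and (1),
$$P_\infty(dz)=f(z)\prod_ju_j(z_j)F_j(dz_j),$$
with $\log u_j$ bounded on $E_j$. Define probability measures $\nu_l$, with normalising constants $b_l$, by
$$\nu_l(dz)=b_l^{-1}f(z)\,\mu_l(dz_l)\prod_{j\ne l}u_j(z_j)F_j(dz_j).$$
Let $\nu_{lj}$ be the $j$th marginal of $\nu_l$, and let $\hat F_j$ be the empirical distribution of sample $j$. Put
$$\tau=\frac{\{\beta\,(k-1)!\,b_1\cdots b_k\}^{1/k}}{k-1},\qquad\Delta_j=\tau\Big(\nu_{jj}-\frac1k\sum_{l=1}^k\nu_{lj}\Big).$$

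**Theorem 6.1** Assume (B) and $n_1=\dots=n_k=n$.

(i) For each bounded measurable $\psi$, a.s., the posterior law of $\sqrt n\{P(\psi)-\alpha^*(\psi)\}$ converges to
$$N\big(0,\ k^{-1}\mathrm{Var}_{P_\infty}(\psi)+\rho_{P_\infty}(\psi)\big).$$

(ii) For each measurable $A\subset\mathcal X_j$, a.s.,
$$n^{1/k}\{\alpha^*_j(A)-\hat F_j(A)\}\to\Delta_j(A).$$
The same holds with the Bayes estimator of $P_j(A)$ in place of $\alpha_j^*(A)$.

(iii) The signed measures $\Delta_1,\dots,\Delta_k$ all vanish if and only if $\alpha\in\Gamma(F_1,\dots,F_k)$.

**Proof** (i) By Lemma 5.2, $\alpha^*(\psi)\to P_\infty(\psi)$. The measure $Q_\infty=P_\infty$ is carried by the cells with no missing coordinate. On these, $h_\psi=k\psi_0$ and $w_\psi=k\psi_0^2$, where $\psi_0=\psi-\alpha^*(\psi)$. Since $\kappa/\beta^*\to1/k$, Lemma 5.2 and (2) give
$$\sigma_n^2(\psi)\to\mathrm{Var}_{P_\infty}(\psi)+k\rho_{P_\infty}(\psi).$$
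Apply Theorem 4.4(ii), noting that $\beta^*/n\to k$.

(ii) Put $\chi=\{(k-1)!\}^{-1/k}$. The $l$th scaling factor of $a$ can be taken as $\chi u_l$ on $E_l$. Its value at $*$ is then $\{(k-2)!\,\chi^{k-1}b_l\}^{-1}$. Multiplying these values gives $\beta/q_\infty(o)=\tau^k$. Since $\beta=e(\kappa)=q_\kappa(o)\kappa^{1-k}r^k$, we obtain
$$r\sim\tau n^{1-1/k}.$$

Let $\psi$ be the indicator of $\{z_j\in A\}$, and put $\Sigma_l=\sum_{c\colon c_l=*}\lambda(c)\alpha_c(\psi)$. On $\{c_l=*\}$, the measure $\lambda$ equals $r\,q_\kappa(*,\cdot)\,m^\kappa_{-l}$. Integrating $\alpha_c$ against $q_\infty(*,\cdot)\,m_{-l}$ gives $\nu_l$. Hence (12) yields $\Sigma_l/r\to\nu_{lj}(A)$.

By (6) and the identity $s(c)=k-\sum_l\mathbf 1\{c_l=*\}$,
$$\eta^*(\psi)=\eta(\psi)+k\{n\hat F_j(A)+\Sigma_j\}-\sum_l\Sigma_l .$$
Division by $\beta^*=kn+\beta$ proves the limit. Theorem 4.4(i) transfers it to the Bayes estimator.

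(iii) If $\alpha\in\Gamma(F_1,\dots,F_k)$, we can take $u_j=1/f_{\{j\}}$. Then every $\nu_l$ equals $\alpha$, and the $\Delta_j$ vanish.

Conversely, suppose they vanish. Then
$$\nu_{jj}=\frac1{k-1}\sum_{l\ne j}\nu_{lj}.\tag{14}$$
In particular $\nu_{jj}(E_j)=1$, and $f>0$ implies that $\mu_j$ is carried by $E_j$.

For $l\neq j$, the conditional law of $z_j$ given $z_l\in E_l$ is the same under $\nu_l$ and $P_\infty$. By (B), it is at least $\varepsilon F_j$ for a fixed $\varepsilon>0$. Therefore
$$\|\nu_{lj}-F_j\|_1\le(1-\varepsilon)\|\nu_{ll}-F_l\|_1 .$$
With (14), this forces $\max_j\|\nu_{jj}-F_j\|_1=0$. The scaling equation gives $\nu_{jj}=\mu_j/(b_ju_j)$, so $u_jF_j=\mu_j/b_j$. Hence $P_\infty=\alpha$, and $\alpha$ has marginals $F_j$. ■

**Corollary 6.2** Under the assumptions of Theorem 6.1, consider the equal-tailed credible interval of fixed level for $P_j(A)$.

(i) If $k\ge3$, then a.s. $n^{1/k}\{P_j(A)-F_j(A)\}\to\Delta_j(A)$ in posterior probability. If $\Delta_j(A)\neq0$, the coverage of the interval tends to zero. Such $j$ and $A$ exist unless $\alpha$ has the true marginals.

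(ii) If $k=2$ and $\sigma^2=F_j(A)\{1-F_j(A)\}>0$, the coverage tends to
$$\Pr\{|\xi+\Delta_j(A)/\sigma|\le z/\sqrt2\},$$
where $\xi$ is standard normal and $\Pr(|\xi|\le z)$ is the nominal level.

**Proof** The indicator $\psi$ of $\{z_j\in A\}$ is additive, so $\rho_{P_\infty}(\psi)=0$. By Theorem 6.1, the posterior of $P_j(A)$ is centred at
$$\hat F_j(A)+n^{-1/k}\{\Delta_j(A)+o(1)\}$$
and has asymptotic variance $F_j(A)\{1-F_j(A)\}/(kn)$. Apply to $\hat F_j(A)$ the law of the iterated logarithm for (i), and the central limit theorem for (ii). ■

In case (ii), a 95% interval has limiting coverage below 84%, even if $\alpha$ has the true marginals.

**Example 6.3** (Example 5.5 continued) For a product $\alpha$ and $k$ samples of size $n$, we have $u_j=1$ and $b_j=1$. The Bayes estimator of $P_j(A)$ is a.s.
$$\hat F_j(A)+\frac1k\Big\{\frac{\beta\,(k-1)!}{n}\Big\}^{1/k}\{\alpha_j(A)-F_j(A)\}+o(n^{-1/k}).$$
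From sample $j$ alone, the weight of $\alpha_j$ would be $\beta/(\beta+n)$. Observing the other marginals increases the influence of the prior on this one.

## 7. Comparing Posterior Distances

Following Ruggeri (2010), let $d_{\rm H}(P,P')$ be the supremum over $A$ of the Hellinger distance between the laws of $P(A)$ and $P'(A)$. Its largest possible value is $\sqrt2$. Define $d_{\rm KL}$ in the same way from the Kullback-Leibler divergence.

For complete observations and a common $\beta$, the calculations in his Section 7 show that no observation increases either distance. They also show that the distances for a fixed set vanish in the limit, provided its true probability lies in $(0,1)$. Marginal samples can have the opposite effect.

Let $\Gamma_0(F_1,\dots,F_k)$ consist of the members of the Fréchet class whose density w.r.t. $F_1\otimes\dots\otimes F_k$ is bounded away from zero and infinity.

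**Theorem 7.1** Let $\alpha_1,\dots,\alpha_k$ be nonatomic probability measures, let $F_j$ be equivalent to $\alpha_j$, and let $n_j/n\to1$ for all $j$. Put $\Lambda=\Gamma_0(\alpha_1,\dots,\alpha_k)$.

(i) The map $\alpha\mapsto P_\infty$ is a bijection from $\Lambda$ onto $\Gamma_0(F_1,\dots,F_k)$.

(ii) For distinct $\alpha,\alpha'\in\Lambda$ and any $\beta,\beta'>0$, the two posteriors satisfy $d_{\rm H}\to\sqrt2$ and $d_{\rm KL}\to\infty$ a.s.

(iii) For $A=A_1\times\dots\times A_k$, the closure of $\{P_\infty(A)\colon\alpha\in\Lambda\}$ is the Fréchet interval
$$\Big[\max\Big\{\sum_jF_j(A_j)-k+1,\,0\Big\},\ \min_jF_j(A_j)\Big].$$

**Proof** (i) Take $\mu_j=\alpha_j$, so that (B) holds. By (1) and (11), $P_\infty$ is the scaling of $f$ w.r.t. $\bigotimes_jF_j$. This product has the same null sets as $\bigotimes_j\alpha_j$. By uniqueness in Theorem 2.4, scaling w.r.t. $\bigotimes_j\alpha_j$ is the inverse map.

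(ii) By (i), there is a set $A$ with $P_\infty(A)\ne P'_\infty(A)$. By Theorem 5.3, the two posterior laws of its probability concentrate on disjoint intervals. Their Hellinger affinity therefore tends to zero. The Kullback-Leibler divergence is at least $-2$ times the logarithm of the affinity.

(iii) By the classical Fréchet bounds, the interval is the range of $R(A)$ over $\Gamma(F_1,\dots,F_k)$. Given such an $R$, keep its masses on the $2^k$ rectangles generated by the $A_j$ and their complements. Spread each mass in proportion to $\bigotimes_jF_j$. The resulting $R'$ has marginals $F_j$, a bounded density and $R'(A)=R(A)$. For $0<\varepsilon<1$, the measure $(1-\varepsilon)R'+\varepsilon\bigotimes_jF_j$ belongs to $\Gamma_0(F_1,\dots,F_k)$. Apply (i). ■

For $k\ge3$, a disagreement about $\beta$ alone can separate the posteriors, although they have the same limit.

**Theorem 7.2** Assume (B), $k\ge3$, $n_1=\dots=n_k$ and $\alpha\notin\Gamma(F_1,\dots,F_k)$. If $\beta\ne\beta'$, the posteriors from the parameters $\beta\alpha$ and $\beta'\alpha$ satisfy $d_{\rm H}\to\sqrt2$ and $d_{\rm KL}\to\infty$ a.s.

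**Proof** Choose $j$ and $A$ with $\Delta_j(A)\neq0$. By Corollary 6.2(i), $n^{1/k}\{P_j(A)-F_j(A)\}$ concentrates at $\Delta_j(A)$ under the first posterior. Under the second it concentrates at $(\beta'/\beta)^{1/k}\Delta_j(A)$. Conclude as in Theorem 7.1(ii). ■

## 8. Discussion

These results have a common cause. A Dirichlet process favours few distinct latent values, so it explains observations from different samples as coordinates of the same points. The posterior then averages over many matchings, and this averaging removes the uncertainty about dependence.

Under the assumptions of Theorem 7.1, each single prior becomes certain of one coupling. The range of these limits over the class recovers the Fréchet bounds for rectangles. This supports reporting ranges over a class, as Ruggeri (2010) proposed, and agrees with the approach of Giacomini and Kitagawa (2021) to set-identified models.

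The limit of the posterior needs only (M), whereas our Gaussian approximation and rates need (B). We have not established the latter for a normal $\alpha$ with dependent coordinates and unbounded data. Further research could also consider samples with overlapping sets of coordinates, Dirichlet mixtures and Pólya trees.
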